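# A short convergence proof for filter regularization of mildly ill-posed problems with a parameter chosen by GSURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Sixou's convergence result for regularization parameters chosen with the risk estimate $R$ or with the weighted GSURE. The setting is a finely discretized problem with Gaussian white noise, polynomially decaying and square summable singular values, and Hölder smoothness. Sixou's two-sided estimates of the mean criteria follow from one sum, given the lower bound on the bias term that his argument also uses. For monotone filters, one moment estimate then gives his rates for the parameter computed from the data. For $R$ this rate needs no lower bound on the bias term. For GSURE the lower bound cannot be omitted in general, but without it Tikhonov regularization still converges, with a weaker bound.

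**Keywords:** Inverse problems, SURE, filter functions, regularization

## 1. Introduction

Let $A:X\to Y$ be a compact injective operator between separable Hilbert spaces. A discrete and noisy version of the equation $Ax=y$ reads

$$y^\delta=Bf+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

where $B$ is an $n\times n$ matrix and $f\in\mathbb R^n$ is unknown. A filter function $\phi_\alpha$ defines the reconstruction

$$f_\alpha=B_{inv}\,y^\delta,\qquad B_{inv}=\phi_\alpha(B^tB)B^t .$$

Tikhonov regularization corresponds to $\phi_\alpha(t)=1/(t+\alpha)$.

The parameter $\alpha$ is often chosen by minimizing a risk estimate derived from Stein's identity [2]. Kneip [3] analysed such rules for ordered smoothers and the prediction risk, and Li and Werner [4] deduced rates in the solution space from his theorem. For the risk in the solution space, Cavalier, Golubev, Picard and Tsybakov [5] treated finite families of filters, and Cavalier and Golubev [6] treated spectral cut-off. Golubev [7] handled ordered smoothers with a larger penalty, by chaining. The instability of these rules for very ill-posed problems is studied in [8].

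Sixou [1] considers two criteria built from $B_{inv}$: an estimate $R$ going back to [9], and a weighted GSURE. He concludes that both give convergent methods for mildly ill-posed problems, with explicit rates. His argument estimates several spectral integrals separately and minimizes the resulting deterministic expressions. It does not control the random minimizer. We know of no other treatment of these two criteria for general filters.

Here we prove this result for both criteria at once. In the singular basis, each mean criterion is a bias term plus a single sum, which gives the estimates of [1] in a few lines. For monotone filters, the fluctuation of each criterion is an average of sums over intervals of indices, and one moment bound controls all these sums. No spectral measure, chaining, martingale inequality or oracle inequality is needed.

Several ingredients are classical. The reduction of monotone weights to partial sums appears in [10, 11]. Bounding a fluctuation by a fraction of the risk plus a remainder of mean $O(\sigma^2)$ is the risk hull idea of [6]. The moment count is the one in Cantelli's proof of the strong law of large numbers.

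Section 2 fixes the notation, Section 3 diagonalizes the criteria, and Section 4 lists the assumptions. The theorem is stated and proved in Section 5. Section 6 discusses the rates and shows why the hypotheses are needed.

## 2. Preliminaries

We write $U\lesssim V$ if $U\le CV$, and $U\asymp V$ if also $V\lesssim U$. The constant $C$ may depend on the constants in the assumptions, but not on $n$, $\sigma$ or $\alpha$. The noise level $\sigma$ is small, and $n$ depends on $\sigma$.

### 2.1. Singular values and ill-posedness

Let $\rho_1\ge\dots\ge\rho_n>0$ be the eigenvalues of $B^tB$. We assume

$$\rho_i\asymp i^{-1/d}\quad(1\le i\le n),\qquad 0<d<1.\tag{2}$$

Thus $d$ is the exponent of the eigenvalue counting function. In [1] the letter $\eta$ denotes both this exponent and the decay exponent, although the two are reciprocal. The $\eta$ in the rates of [1] is the counting exponent $d$. The restriction $d<1$ is implicit there, since the integral in [1, Eq. 65] diverges otherwise.

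### 2.2. Spectral coordinates

Let $(e_i)$ be an orthonormal eigenbasis of $B^tB$, and let $f_i$ and $z_i$ be the coordinates of $f$ and $B^{-1}y^\delta$. Then

$$z_i=f_i+u_i,\qquad u_i\sim\mathcal N(0,s_i)\text{ independent},\qquad s_i=\sigma^2/\rho_i .$$

Put $h_\alpha(t)=t\phi_\alpha(t)$ and $h_i=h_\alpha(\rho_i)$. The coordinates of $f_\alpha$ are $h_iz_i$. Products such as $(1-h_\alpha)f$ are taken coordinatewise.

## 3. The two risk estimates

We omit the common factor $1/n$. The criteria of [1, Eqs. 29 and 35] are

$$R(\alpha)=\|f\|^2-\|f_\alpha\|^2+2\sigma^2\operatorname{tr}(B_{inv}^tB_{inv}),$$

$$GSURE(\alpha)=\|B_{inv}(y^\delta-Bf_\alpha)\|^2-\sigma^2\operatorname{tr}(B_{inv}^tB_{inv})+2\sigma^2\operatorname{tr}(B_{inv}^tB_{inv}BB_{inv}).$$

The unknown constant $\|f\|^2$ does not affect the minimization. The unweighted GSURE of [8] is a different criterion and is not considered here. In spectral coordinates,

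$$R=\|f\|^2-\sum h_i^2z_i^2+2\sum h_i^2s_i,\qquad GSURE=\sum h_i^2(1-h_i)^2z_i^2+\sum(2h_i^3-h_i^2)s_i .$$

Let $\Gamma$ denote either criterion and put $X_i=z_i^2-f_i^2-s_i$, which has mean zero. Then

$$\Gamma(\alpha)=M(\alpha)+\Delta(\alpha),\qquad M(\alpha)=E[\Gamma(\alpha)]=b(\alpha)+v(\alpha),$$

with the following terms. The exponent $\nu$ involves the smoothness index $\mu$ of Section 4.

| $\Gamma$ | $b(\alpha)$ | $v(\alpha)$ | $\Delta(\alpha)$ | $\nu$ |
|---|---|---|---|---|
| $R$ | $\sum(1-h_i^2)f_i^2$ | $\sum h_i^2s_i$ | $-\sum h_i^2X_i$ | $\mu$ |
| $GSURE$ | $\sum h_i^2(1-h_i)^2f_i^2$ | $\sum h_i^4s_i$ | $\sum h_i^2(1-h_i)^2X_i$ | $2\mu$ |

## 4. Filters and smoothness class

### 4.1. Filters

Fix $0<\mu\le1$. The parameter ranges over a fixed interval $(0,a]$, for instance with $a=\|A^tA\|$. For $t$ in an interval containing the spectrum, we assume

$$0\le h_\alpha(t)\lesssim\min(1,t/\alpha),\qquad |1-h_\alpha(t)|\lesssim(\alpha/t)^\mu .\tag{3}$$

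These bounds follow from [1, Eqs. 40, 41, 43].

We call the filter *monotone* if each $h_\alpha$ is nondecreasing with values in $[0,1]$. The three examples of [1], namely Tikhonov, iterated Tikhonov and spectral cut-off, are monotone.

### 4.2. Smoothness and discretization

Define

$$\alpha_*=\sigma^{2/(1+d+\nu)},\qquad r=\alpha_*^\nu=\sigma^2\alpha_*^{-1-d}=\sigma^{2\nu/(1+d+\nu)} .$$

Note that $\sigma^2=o(r)$. We assume

$$\|f\|\lesssim1,\qquad \|(1-h_\alpha)f\|\lesssim\alpha^\mu+\alpha_*^\mu\quad(0<\alpha\le a),\qquad \rho_n/\alpha_*\to0 .\tag{4}$$

By (3), the first two conditions hold if $f=(B^tB)^\mu w+e$ with $\|w\|\lesssim1$ and $\|e\|\lesssim\alpha_*^\mu$.

This covers the source condition of [1] when the discretization is fine. Indeed, let $B=Q_nAP_n$, with orthogonal projections that converge strongly to the identity, and let $f=P_n(A^tA)^\mu w$. Since $A$ is compact, $B\to A$ in norm. Polynomial approximation of $t^\mu$ gives $(B^tB)^\mu\to(A^tA)^\mu$ in norm. Hence $e=f-(B^tB)^\mu P_nw$ is as small as required for large $n$.

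For $R$ we have $|b|\le\|(1-h_\alpha)f\|\,\|(1+h_\alpha)f\|$, and for GSURE we have $b\lesssim\|(1-h_\alpha)f\|^2$. In both cases (4) gives

$$|b(\alpha)|+\|(1-h_\alpha)f\|^2\lesssim\alpha^\nu+r .\tag{5}$$

The argument of [1] also uses the two-sided estimate $b(\alpha)\asymp\alpha^\nu$ (Eqs. 58 and 100 there). Its lower half does not follow from the source condition, as Section 6 shows. We therefore state a weaker form of it as a hypothesis, and invoke it only where indicated:

$$b\ge0\ \text{ on }(0,a],\qquad b(\alpha)\gtrsim\alpha^\nu\ \text{ on }[\alpha_*,a].\tag{S}$$

## 5. Estimates for $R$ and GSURE

Put

$$V(\alpha)=\sigma^2(\alpha+\rho_n)^{-1-d},\qquad W(\alpha)=\alpha^\nu+V(\alpha).$$

To avoid questions of existence, a *minimizer* means any measurable choice whose value is within $\sigma^2$ of the infimum.

**Theorem.** *Assume (2), (3) and (4), and let $\Gamma$ be $R$ or GSURE.*

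**(a)** *We have $M\lesssim W$, and every deterministic $\alpha\asymp\alpha_*$ gives $E\|f_\alpha-f\|^2\asymp r$. Under (S), $M\asymp W$, $\inf M\asymp r$, and every minimizer of $M$ is of order $\alpha_*$.*

**(b)** *Let the filter be monotone and let $\hat\alpha$ minimize $\Gamma$. Then $E[M(\hat\alpha)]\lesssim r$, and*

$$E\|f_{\hat\alpha}-f\|^2\lesssim
\begin{cases}
\sigma^{2\mu/(1+d+\mu)} & \text{for }R,\\
\sigma^{4\mu/(1+d+2\mu)} & \text{for GSURE, under (S)},\\
r^{\mu/(1+\mu)} & \text{for GSURE, if }\phi_\alpha(t)\gtrsim1 .
\end{cases}$$

**(c)** *Let the filter be monotone and assume (S). With probability $1-O(\sigma^2/r)$ we have $\hat\alpha\asymp\alpha_*$. For GSURE, on the same event, $GSURE(\alpha)\asymp W(\alpha)$ for all $\alpha$, and $GSURE(\hat\alpha)\asymp r$.*

Part (a) contains the estimates of the mean criteria, their minimizers and their minima in [1, Section 5], together with the convergence of the method. Parts (b) and (c) concern the parameter actually computed from the data. The last case of (b) includes Tikhonov and iterated Tikhonov regularization and does not require (S).

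### 5.1. The mean criteria

**Lemma 1.** *For $m=2$ and $m=4$, we have $\sigma^2+\sum h_i^ms_i\asymp V(\alpha)$.*

*Proof.* Put $\beta=\alpha+\rho_n$, which is bounded above. By (3),

$$h_i^m/\rho_i\lesssim\rho_i/(\rho_i+\alpha)^2\le\min(1/\beta,\ \rho_i/\beta^2).$$

Splitting the sum at $k=\lceil\beta^{-d}\rceil$ and using $d<1$, we get

$$1+\sum h_i^m/\rho_i\lesssim1+k/\beta+k^{1-1/d}/\beta^2\lesssim\beta^{-1-d}.$$

Conversely, let $l=\lfloor c\beta^{-d}\rfloor$ with a small constant $c>0$. Then $l\le n$, because $\beta^{-d}\le\rho_n^{-d}\lesssim n$. For $i\le l$ we have $\alpha/\rho_i\lesssim c^{1/d}$, so $h_i\ge1/2$ by (3). Hence

$$1+\sum h_i^m/\rho_i\gtrsim(1+l)^{1+1/d}\gtrsim\beta^{-1-d}.\qquad\square$$

*Proof of (a).* With $x=\alpha/\alpha_*$,

$$W(\alpha)/r=x^\nu+(x+\rho_n/\alpha_*)^{-1-d}.$$

Since $\rho_n/\alpha_*\to0$, it follows that

$$W\gtrsim r,\qquad\text{and}\qquad W(\alpha)\lesssim r\iff\alpha\asymp\alpha_* .\tag{6}$$

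Lemma 1 and (5) give $M\lesssim W$. For $\alpha\asymp\alpha_*$ they also give

$$E\|f_\alpha-f\|^2=\|(1-h_\alpha)f\|^2+\sum h_i^2s_i\asymp r .$$

Under (S), Lemma 1 gives $M+\sigma^2\gtrsim\alpha^\nu\mathbf 1_{\{\alpha\ge\alpha_*\}}+V$. The right side is $\gtrsim W$, because $\alpha^\nu\le r\lesssim V(\alpha)$ for $\alpha\le\alpha_*$. As $\sigma^2=o(r)$, we obtain $M\asymp W$. The remaining claims follow from (6). $\square$

### 5.2. The fluctuations

**Lemma 2.** *Let $\kappa>0$ and $f\in\mathbb R^n$. There is a random variable $Z\ge0$ with $E[Z]\le C_\kappa\sigma^2$, where $C_\kappa$ is independent of $f$ and $n$, such that*

$$\Big|\sum(g_i-g_i')X_i\Big|\le\kappa\sum\Big(|g_i-g_i'|f_i^2+(g_i+g_i')s_i\Big)+Z\tag{7}$$

*simultaneously for all nonincreasing sequences $g,g'\in[0,1]^n$.*

*Proof.* For each interval $I=\{j,\dots,k\}$ put

$$S_I=\sum_{i\in I}X_i,\qquad D_I=\sum_{i\in I}f_i^2+\sum_{i\le k}s_i,\qquad\text{and let}\quad Z=\sum_I\big(|S_I|-\kappa D_I\big)_+ .$$

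By construction, (7) holds when $g$ and $g'$ are indicators of initial segments. In general, apply this case to $\mathbf 1_{\{g_i>\tau\}}$ and $\mathbf 1_{\{g_i'>\tau\}}$ and integrate over $\tau\in(0,1)$.

It remains to bound $E[Z]$. By (2), $s_i$ is nondecreasing and $s_i\asymp\sigma^2i^{1/d}$, so $D_I\gtrsim ks_k$. Fix an even integer $p>6+2/d$ and write

$$S_I=2\sum_If_iu_i+\sum_I(u_i^2-s_i).$$

The sum $\sum_If_iu_i$ is centered Gaussian with variance at most $s_kD_I$. In the expansion of the $p$-th power of the second sum, a term has mean zero unless each of its indices occurs at least twice. This leaves $O(k^{p/2})$ terms, each of mean $O(s_k^p)$. Therefore

$$E[S_I^p]\lesssim(s_kD_I)^{p/2}+(ks_k^2)^{p/2}\lesssim(s_kD_I)^{p/2}.$$

Using $(x-y)_+\le x^p/y^{p-1}$ for $x\ge0$ and $y>0$, we obtain

$$E\big(|S_I|-\kappa D_I\big)_+\le C_\kappa s_k^{p/2}D_I^{1-p/2}\lesssim C_\kappa s_kk^{1-p/2}.$$

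Exactly $k$ intervals end at $k$. Hence $E[Z]\lesssim C_\kappa\sigma^2\sum_{k\ge1}k^{1/d+2-p/2}$, and the series converges. $\square$

### 5.3. The parameter computed from the data

*Proof of (b).* The sequence $(h_i)$ is now nonincreasing in $[0,1]$, so $b\ge0$. We apply Lemma 2 three times. Below, $Z$ denotes a random variable independent of the choice of parameters, with $Z\ge\sigma^2$ and $E[Z]\lesssim\sigma^2$. It may be enlarged from line to line.

*The criterion $R$.* Take $g=h_\alpha^2$, $g'=h_\beta^2$ and $\kappa=1/2$. Since $|g-g'|\le(1-g)+(1-g')$,

$$|\Delta(\alpha)-\Delta(\beta)|\le\tfrac12\big(M(\alpha)+M(\beta)\big)+Z\qquad\text{for all }\alpha,\beta.\tag{8}$$

*The criterion GSURE.* Take $g=(h_\alpha^2+h_\alpha^4)/2$ and $g'=h_\alpha^3$, so that $2(g-g')=h_\alpha^2(1-h_\alpha)^2$. Then

$$|\Delta(\alpha)|\le\kappa\Big(b(\alpha)+4\sum h_i^2s_i\Big)+Z .$$

By Lemma 1, $\sum h_i^2s_i\lesssim v(\alpha)+\sigma^2$. A small fixed $\kappa$ therefore gives

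$$|\Delta(\alpha)|\le\tfrac12M(\alpha)+Z\qquad\text{for all }\alpha.\tag{9}$$

In particular, (8) holds for GSURE too.

*The reconstruction error.* Apply Lemma 2 to the zero vector in place of $f$, with $g=h_\alpha^2$, $g'=0$ and $\kappa=1$. This gives $\sum h_i^2u_i^2\le2\sum h_i^2s_i+Z$. By Lemma 1,

$$\|f_\alpha-f\|^2\lesssim\|(1-h_\alpha)f\|^2+M(\alpha)+Z\qquad\text{for all }\alpha.\tag{10}$$

Now $\Gamma(\hat\alpha)\le\Gamma(\alpha_*)+\sigma^2$. Together with (8) and (a), this yields

$$M(\hat\alpha)\le3M(\alpha_*)+4Z\lesssim r+Z,\tag{11}$$

so $E[M(\hat\alpha)]\lesssim r$. In view of (10), it only remains to bound $\|(1-h_\alpha)f\|^2$ in terms of $b(\alpha)\le M(\alpha)$.

- For $R$, it is at most $b(\alpha)$, since $(1-h)^2\le1-h^2$ on $[0,1]$.
- For GSURE under (S), it is $\lesssim b(\alpha)+r$ by (5).
- For GSURE with $\phi_\alpha\gtrsim1$, (3) gives $h_\beta(t)\lesssim t/\beta\lesssim h_\alpha(t)/\beta$ for every $\beta\in(0,a]$. Hence
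$$\|(1-h_\alpha)f\|^2\le2\|(1-h_\beta)f\|^2+2\|h_\beta(1-h_\alpha)f\|^2\lesssim\beta^{2\mu}+r+b(\alpha)/\beta^2 .$$
We choose $\beta=r^{1/(2+2\mu)}$.

Setting $\alpha=\hat\alpha$ and taking expectations gives the three bounds. $\square$

*Proof of (c).* Fix a small constant $c>0$. By Markov's inequality, $Z\le cr$ with probability $1-O(\sigma^2/r)$. On this event, (11) and $M\asymp W$ give $W(\hat\alpha)\lesssim r$, so $\hat\alpha\asymp\alpha_*$ by (6). Since $M\gtrsim r$, (9) gives $|GSURE-M|\le\frac34M$ for all $\alpha$ if $c$ is small enough. The claims on GSURE follow. $\square$

## 6. Discussion

**Rates.** In (a) the root mean square error has order $\sigma^{\nu/(1+d+\nu)}$. It improves as $\mu$ grows. It is slower than the rate $\sigma^{2\mu/(1+2\mu)}$ for deterministic noise, which is the non-optimality noted in [1]. For GSURE this gap comes from the noise model: under white noise, $\sigma^{4\mu/(1+d+2\mu)}$ is the minimax order of the mean square error on the source class [12].

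**When (S) holds.** Consider Tikhonov regularization. If $\mu=1$ and $|f_k|\gtrsim1$ for some fixed $k$, the $k$-th term of $b$ gives (S) for both criteria. If $\mu<1$, the vectors with $f_i^2\asymp i^{-1-2\mu/d}$ satisfy (4), and the indices with $\rho_i\asymp\alpha$ give (S) for GSURE.

The condition is nevertheless restrictive. If $f=(B^tB)^\mu w$ with $\|w\|\lesssim1$ and $\mu\le1/2$, the bias term of $R$ satisfies $b\le2\sum(1-h_i)\rho_i^{2\mu}w_i^2\lesssim\alpha^{2\mu}$, so (S) fails. This is why (b) avoids (S) where possible.

**(S) cannot be omitted for GSURE.** Spectral cut-off satisfies (3), but it gives $GSURE(\alpha)=\sum_{\rho_i\ge\alpha}s_i$. This is minimized at $\alpha=a$ whatever the data, so the method does not converge in general.

For Tikhonov regularization, take $f=\rho_k^\mu e_k$ and $\sigma=\rho_k^{1+\mu}$, with $k\to\infty$. Then $M(a)\lesssim\sigma^2$, so by Lemma 1 every minimizer of $M$ is $\gtrsim1$. Its mean square error is $\gtrsim\rho_k^{2\mu}=\sigma^{2\mu/(1+\mu)}$, which is of larger order than $r$. For this filter the first term of GSURE is the squared quasi-optimality functional, whose optimal rates also rely on an additional condition on the solution [13].

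**Monotonicity cannot be omitted from (b).** Take $\rho_i=i^{-2}$, $f=0$ and a small fixed $\theta>0$. Modify spectral cut-off as follows. As $\alpha$ runs through $(\rho_{m+1},\rho_m]$, let the values $h_\alpha(\rho_i)$ for $\theta m<i\le m$ run through all patterns of zeros and ones. Condition (3) still holds, and $R=\sum h_i(2s_i-u_i^2)$.

For $m=n$, choose the pattern that keeps exactly the indices with $u_i^2>2s_i$. With $\xi$ standard normal and $n$ large,

$$E[\min R]\le\sum_{i\le\theta n}s_i-E(\xi^2-2)_+\sum_{i>\theta n}s_i\le-c\,\sigma^2n^3$$

for some $c>0$. Since $R(\alpha)\ge-\|f_\alpha\|^2$, the error $E\|f_{\hat\alpha}\|^2$ diverges when $n\ge1/\sigma$ and $\sigma\to0$.

**The condition $d<1$.** For Tikhonov regularization the variance is at least $\sigma^2(a+\rho_1)^{-2}\sum\rho_i$. If $d\ge1$, this is unbounded in $n$, so no bound uniform in the discretization is possible.

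## 7. Conclusion

The estimates of [1] for the mean values of $R$ and GSURE reduce to the single sum of Lemma 1, with (S) supplying the lower bounds. For monotone filters, Lemma 2 transfers the rates to the parameter computed from the data, uniformly in the discretization. This needs no further hypothesis for $R$, and it needs (S) for GSURE. Without (S), GSURE still gives a convergent method when $\phi_\alpha$ is bounded below, as it is for Tikhonov regularization.
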